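\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}

\title{Communication Complexity of Estimating Correlations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hadar, Liu, Polyanskiy and Shayevitz. Two parties hold arbitrarily many $\rho$-correlated Gaussian or binary samples and may exchange $k$ bits. The theorem says that their minimax squared error in estimating $\rho$ is $\frac{1+o(1)}{2k\ln 2}$, and that for the local minimax error the numerator lies between $(1-|\rho|)^2$ and $(1-\rho^2)^2$. Our lower bound comes from one orthogonal projection, followed by Pinsker's inequality or the Gaussian maximum entropy bound. It needs no strong data-processing inequality, no tensorization lemma, no induction on rounds, and no passage from one source model to the other. We also prove both upper bounds with a single one-way protocol. As a supplement, we show that the same projection gives the exact local constant, which is $(1-\rho^2)^2$.
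\end{abstract}

\section{Introduction}

When data are split between distant parties, the accuracy of inference may be limited by communication and not by sample size. Correlation is the basic example. Alice holds $X_1,\dots,X_n$ and Bob holds $Y_1,\dots,Y_n$, where the pairs $(X_i,Y_i)$ are iid, Gaussian or binary, with unknown correlation $\rho$. Neither sequence alone says anything about $\rho$, however large $n$ is. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} proved that with $k$ bits of interaction the optimal worst-case squared error is $\frac{1+o(1)}{2k\ln2}$, and that one message attains it. They also bounded the error when $\rho$ is known to lie in a short interval.

In this paper we reprove these results, with the same constants and for the same class of protocols. The lower bounds reduce to a statement about \emph{independent} inputs:
\begin{equation*}
\begin{array}{c}
\textbf{variance of Bob's best guess of }\sum_i X_iY_i\\
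\le\\
2\times\textbf{information revealed by the transcript (in nats).}
\end{array}
\end{equation*}
This is Theorem~\ref{thm:key}. To prove it, we condition on the transcript and predict each $X_i$ from the samples to its left, and each $Y_i$ from the samples to its right. The products of the two prediction errors are orthogonal to one another and to everything Bob knows. Pythagoras' theorem then leaves only a comparison between the variance and the entropy of a scalar variable.

We now compare this with earlier arguments. The converse in~\cite{HLPS} bounds a divergence by $I(\vX;\vY)-I(\vX;\vY|\Pi)$, where $\Pi$ is the transcript. It controls this difference by the symmetric strong data-processing inequality of Liu, Cuff and Verd\'u~\cite{LCV}. That inequality requires a contraction bound for all marginal tilts of the binary source, applied round by round, and then a tensorization lemma. Gaussian sources are reached through a central limit theorem in total variation. Finally, the correlation is shifted with public coins, divergence is converted to Fisher information, and the Bayesian Cram\'er--Rao inequality is applied. Later converses for related problems~\cite{ST,BBK} build on this approach, and we know of no other route to the sharp constant for interactive protocols.

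Of these steps we keep only the shift, which~\cite{HLPS} credits to a reviewer and to Rahman and Wagner~\cite{RW}. We finish by applying the mean value theorem to the mean of the estimator, in the spirit of Hodges and Lehmann~\cite{HL}.

Several ideas behind the projection have precedents. Barnes, Han and \"Ozg\"ur~\cite{BHO} bound Fisher information under communication constraints directly through the conditional mean of the score. The Gap-Hamming lower bounds~\cite{CR,Vid,She} rest on the fact that an inner product stays spread out on a large rectangle. Conditioning on Alice's past and Bob's future is standard in interactive source coding~\cite{Kas} and information complexity~\cite{BR}, and it drives the tensorization in~\cite{HLPS}. Closest in spirit is the work of Sawettamalya and Yu~\cite{SY} who, building on~\cite{BGW}, prove a direct-sum theorem for the conditional variance of a sum given the transcript. Their theorem loses a constant amount of information per coordinate. We can afford no such loss, since $n$ is unbounded.

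The upper bounds use known ideas. Pointing to an unusually large sample is due to Hadar and Shayevitz~\cite{HS}; see~\cite{ZB} for an earlier non-constructive bound. Block sums and the shortening of the index by side information are outlined in~\cite{HLPS}. We arrange these so that one short calculation covers all cases.

\textit{Organization.} Section~\ref{sec:main} states the results and Section~\ref{sec:prelim} lists the standard facts we use. Section~\ref{sec:ub} contains the upper bounds, and Sections~\ref{sec:lb}--\ref{sec:key} the lower bounds. This completes the proof of the theorem of~\cite{HLPS}. Section~\ref{sec:sharp}, on which nothing earlier depends, closes the gap between the two local bounds.

\section{Main results}\label{sec:main}

Let $(\vX,\vY)=(X_i,Y_i)_{i=1}^n$ be iid pairs with $\E X_iY_i=\rho\in[-1,1]$, in one of two models:
\begin{enumerate}
\item Binary: $X_i$ and $Y_i$ are fair $\pm1$ signs.
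\item Gaussian: $X_i$ and $Y_i$ are jointly normal, each with mean $0$ and variance $1$.
\end{enumerate}
Alice sees $\vX$ and Bob sees $\vY$. They take turns sending messages $W_1,W_2,\dots$, possibly infinitely many. Each message is a randomized function of the sender's input, the earlier messages, and a public coin $W_0$ independent of the inputs. The transcript is $\Pi=(W_1,W_2,\dots)$. We measure information in nats, and call the protocol \emph{$k$-bit} if for every $\rho$
\begin{equation*}
H(\Pi|W_0)\le K:=k\ln 2 .
\end{equation*}
Bob outputs $\hat\rho=\hat\rho(W_0,\Pi,\vY)$, with risk $R_\rho=\E_\rho(\hat\rho-\rho)^2$. The global and local minimax risks are
\begin{equation*}
R^*=\inf\sup_{|\theta|\le1}R_\theta,\qquad
R^*_{\rho,\delta}=\inf\sup_{|\theta|\le 1,\ |\theta-\rho|\le\delta}R_\theta ,
\end{equation*}
with infima over $n$, $k$-bit protocols and estimators. In asymptotic statements $k\to\infty$, $\rho$ is fixed, and $\delta$ may depend on $k$. The first two theorems are those of~\cite{HLPS}.

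\begin{theorem}[Upper bounds]\label{thm:ub}
In both models, if $\delta\to0$,
\begin{equation*}
R^*\le\frac{1+o(1)}{2k\ln2},\qquad
R^*_{\rho,\delta}\le\frac{(1-\rho^2)^2+o(1)}{2k\ln2}.
\end{equation*}
One deterministic message of $k$ bits from Alice suffices.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lb}
In both models, if $\delta\sqrt k\to\infty$,
\begin{equation*}
R^*\ge\frac{1-o(1)}{2k\ln2},\qquad
R^*_{\rho,\delta}\ge\frac{(1-|\rho|)^2}{2k\ln2}\,(1-o(1)).
\end{equation*}
\end{theorem}

\begin{remark}[Width of the interval]
In~\cite{HLPS} the condition $\delta\sqrt k\to\infty$ appears in the proof. Some such condition is necessary, since a constant estimator has local risk at most $\delta^2$. For a bound valid at every $k$, see~\eqref{eq:finite}.
\end{remark}

The local bounds differ by a factor of $(1+|\rho|)^2$. The following supplement, which to our knowledge is new, shows that the upper bound is the right one.

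\begin{theorem}[Exact local risk]\label{thm:sharp}
In both models, if $\delta\to0$ and $\delta\sqrt k\to\infty$,
\begin{equation*}
R^*_{\rho,\delta}=\frac{(1-\rho^2)^2+o(1)}{2k\ln2}.
\end{equation*}
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standard inequalities}
We write $X_{<i}=(X_1,\dots,X_{i-1})$, $Y_{>i}=(Y_{i+1},\dots,Y_n)$, and
\begin{equation*}
S=\sum_{i=1}^nX_iY_i .
\end{equation*}
We use three textbook inequalities~\cite{CT,Hoe}.
\begin{itemize}
\item \emph{Pinsker:} a sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$.
\item \emph{Maximum entropy:} a real variable with second moment $\alpha$ has differential entropy at most $\frac12\ln(2\pi e\alpha)$.
\item \emph{Hoeffding:} a sum of $m$ independent, possibly biased, signs exceeds its mean by $s\sqrt m$ or more with probability at most $e^{-s^2/2}$, for $s\ge0$.
\end{itemize}

\subsection{Rectangles and scores}
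Fix the public coin. A transcript of finite entropy is discrete. Grouping the probabilities of its messages by sender gives
\begin{equation}\label{eq:rect}
\PP[\Pi=\pi\,|\,\vX=\mathbf x,\vY=\mathbf y]=a_\pi(\mathbf x)\,b_\pi(\mathbf y).
\end{equation}
Hence independent inputs remain independent given $\Pi$. Theorem~\ref{thm:lb} uses no other property of protocols.

Let $p_\rho$ be the density or mass function of $(\vX,\vY)$. If $F$ is a bounded function of the inputs, the coin and the transcript, then $\E[F|\vX,\vY]$ is bounded and does not depend on $\rho$. Differentiating a finite sum or a Gaussian integral gives, for $|\rho|<1$,
\begin{equation}\label{eq:score}
\frac{d}{d\rho}\E_\rho F=\E_\rho[F\ell_\rho],\qquad
\ell_\rho:=\frac{\partial}{\partial\rho}\ln p_\rho(\vX,\vY).
\end{equation}
In both models $\ell_0=S$.

\section{Proof of the upper bounds (Theorem~\ref{thm:ub})}\label{sec:ub}

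Let $\theta$ denote the true correlation. Fix $\gamma\in[0,1)$, and define $t>0$ and $L$ by
\begin{equation*}
(1-\gamma^2)\,t^2/2+2t=K,\qquad L=\lceil e^{\gamma^2t^2/2}\rceil .
\end{equation*}
Then $t^2\sim 2K/(1-\gamma^2)$ and $2^kL\ge e^{t^2/2+2t}$.

The parties fill a table of $2^k$ rows and $L$ columns with disjoint blocks of $m$ samples. Let $U_j$ and $V_j$ be Alice's and Bob's sums over cell $j$, divided by $\sqrt m$. Call $j$ a \emph{hit} if $t\le U_j\le t+1/t$. By symmetry this has probability at most $1/2$. A standard normal falls in that interval with probability $e^{-t^2/2-O(\ln t)}$. So for large $k$ the central limit theorem lets us fix $m$ such that a hit has probability at least $e^{-t^2/2-t}$. (In the Gaussian model $m=1$ will do.) The table then has no hit with probability at most $\exp(-e^t)$.

\emph{Alice sends the row of the first hit $J$, or row $1$ if there is none. Bob takes the largest $V_j$ in that row, divides it by $t$, and clips the result to $[-1,1]$.}

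Given $\vX$, each $V_j-\theta U_j$ has mean $0$ and variance $1-\theta^2$. Moreover $J$ is a function of $\vX$, and $|U_J-t|\le1/t$. Let $\mathcal B$ be the event that $J$ exists but $V_J$ is not the largest in its row. Then
\begin{equation}\label{eq:ubrisk}
R_\theta\le\frac{1-\theta^2+t^{-2}}{t^2}+4\exp(-e^t)+4\,\PP_\theta[\mathcal B].
\end{equation}
For $\gamma=0$ there is one column, so $\mathcal B$ is empty. This proves the global bound, and the local bound at $\rho=0$.

For $\rho\ne0$ we may assume $\rho>0$, since Bob can negate his samples and his answer. Fix $0<\gamma<\gamma'<\rho$, and take $k$ so large that $\rho-\delta>\gamma'$. On $\mathcal B$, either $V_J\le\gamma't$, or another cell in the row has $V_j>\gamma't$. Given $J$, each other cell is either unconditioned or conditioned on not being a hit, which at most doubles any probability. Hoeffding's inequality, or the same tail bound for a normal variable, now gives
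\begin{equation*}
\PP_\theta[\mathcal B]\le e^{-(\theta-\gamma')^2t^2/2}+2(L-1)e^{-\gamma'^2t^2/2}=e^{-\Omega(k)},
\end{equation*}
uniformly over $|\theta-\rho|\le\delta$. By~\eqref{eq:ubrisk}, $\limsup_k 2KR^*_{\rho,\delta}\le(1-\rho^2)(1-\gamma^2)$. Let $\gamma\uparrow\rho$. \qed

\section{Proof of the lower bounds (Theorem~\ref{thm:lb})}\label{sec:lb}

The main step is the following inequality, proved in Section~\ref{sec:key}.

\begin{theorem}[Inner product inequality]\label{thm:key}
Let $\rho=0$, in either model. Let $\Pi$ be a random variable of finite entropy such that $\vX$ and $\vY$ are independent given $\Pi$. Then every square-integrable $F=F(\Pi,\vY)$ satisfies
\begin{equation*}
(\E[FS])^2\le 2\,I(\Pi;\vX,\vY)\,\E F^2\le 2\,H(\Pi)\,\E F^2 .
\end{equation*}
\end{theorem}

By~\eqref{eq:score}, this limits how fast the mean of an estimator can move at $\rho=0$. Section~\ref{sec:shift} carries the bound to other correlations:

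\begin{corollary}\label{cor:slope}
For a $k$-bit protocol and a bounded estimator, let $g(\rho)=\E_\rho\hat\rho$. Then for $|\rho|<1$,
\begin{equation*}
(1-|\rho|)\,|g'(\rho)|\le\sqrt{2KR_\rho}.
\end{equation*}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
First suppose $|\rho|+\delta<1$. Clipping allows us to assume $|\hat\rho|\le1$. Let $\varepsilon^2$ be the supremum of the risk on $[\rho-\delta,\rho+\delta]$. The bias at each endpoint is at most $\varepsilon$ in absolute value, so $g(\rho+\delta)-g(\rho-\delta)\ge2\delta-2\varepsilon$. By the mean value theorem and Corollary~\ref{cor:slope}, some $\theta$ in the interval satisfies
\begin{equation*}
1-\frac\varepsilon\delta\le g'(\theta)\le\frac{\varepsilon\sqrt{2K}}{1-|\rho|-\delta}.
\end{equation*}
Solving for $\varepsilon$ gives
\begin{equation}\label{eq:finite}
R^*_{\rho,\delta}\ge\left(\frac{\sqrt{2k\ln2}}{1-|\rho|-\delta}+\frac1\delta\right)^{-2}.
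\end{equation}
Shrinking $\delta$ cannot increase $R^*_{\rho,\delta}$. So for $|\rho|<1$ the local bound follows from~\eqref{eq:finite} with $\min\{\delta,k^{-1/4}\}$ in place of $\delta$. For $|\rho|=1$ it is trivial. The global bound follows from the case $\rho=0$.
\end{proof}

\section{Reduction of arbitrary $\rho$ to independent inputs}\label{sec:shift}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
We use the shift from~\cite{HLPS,RW}. Fix $\rho$, with sign $\sigma$, and let the inputs have correlation $\theta$. In the Gaussian model, draw public standard normals $Z_i$ and put
\begin{equation*}
X_i'=\sqrt{|\rho|}\,Z_i+\sqrt{1-|\rho|}\,X_i,\qquad
Y_i'=\sigma\sqrt{|\rho|}\,Z_i+\sqrt{1-|\rho|}\,Y_i .
\end{equation*}
In the binary model, draw public fair signs $Z_i$. By independent public choices, let $(X_i',Y_i')$ be $(Z_i,\sigma Z_i)$ with probability $|\rho|$, and $(X_i,Y_i)$ otherwise. In either case the new pairs follow the same model, with correlation $\rho+(1-|\rho|)\theta$.

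Run the protocol and the estimator on the new pairs, and let $F=\hat\rho-\rho$. Then $\E_\theta F=g(\rho+(1-|\rho|)\theta)-\rho$. Differentiating at $\theta=0$ by~\eqref{eq:score} gives
\begin{equation*}
(1-|\rho|)\,g'(\rho)=\E_0[FS].
\end{equation*}
Let $C$ consist of all public coins, including $W_0$. At $\theta=0$ we have $\E_0F^2=R_\rho$ and $H(\Pi|C)\le H(\Pi|W_0)\le K$. For each fixed value of $C$, the variable $\Pi$ is the transcript of a protocol on $(\vX,\vY)$, and $F$ is a function of $(\Pi,\vY)$. Apply Theorem~\ref{thm:key} given $C$, and average using Cauchy--Schwarz:
\begin{equation*}
|\E_0[FS]|\le\sqrt{2H(\Pi|C)\,\E_0F^2}\le\sqrt{2KR_\rho}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of the inner product inequality}\label{sec:key}

\subsection{Orthogonality}\label{sec:orth}
Define prediction errors in opposite orders, and their products:
\begin{equation*}
\xi_i=X_i-\E[X_i|\Pi,X_{<i}],\qquad
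\eta_i=Y_i-\E[Y_i|\Pi,Y_{>i}],\qquad T_i=\xi_i\eta_i .
\end{equation*}
These have finite moments of all orders. Since $\vX$ and $\vY$ are independent given $\Pi$, revealing $\vY$ does not change the prediction of $X_i$, and revealing $\vX$ does not change that of $Y_i$. Therefore
\begin{equation}\label{eq:orth}
\E[T_i\,|\,\Pi,X_{<i},\vY]=0,\qquad \E[T_i\,|\,\Pi,\vX,Y_{>i}]=0 .
\end{equation}
By the first identity, $T_i$ is orthogonal to $F$, and to $X_jY_j$ and $T_j$ for $j<i$. By the second, it is orthogonal to $X_jY_j$ and $T_j$ for $j>i$. It is also orthogonal to
\begin{equation*}
X_iY_i-T_i=(X_i-\xi_i)\,Y_i+\xi_i\,(Y_i-\eta_i),
\end{equation*}
by the first identity for the first summand and the second for the second.

So $T=\sum_iT_i$ is a sum of orthogonal terms, and it is orthogonal to both $F$ and $S-T$. As $\E S^2=n$, Cauchy--Schwarz and Pythagoras give
\begin{equation}\label{eq:pyth}
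(\E[FS])^2=(\E[F(S-T)])^2\le\E F^2\,(\E S^2-\E T^2)=\E F^2\sum_{i=1}^n(1-\E T_i^2).
\end{equation}
We check below that in both models
\begin{equation}\label{eq:scalar}
1-\E T_i^2\le2I(X_i;\Pi|X_{<i})+2I(Y_i;\Pi|Y_{>i}).
\end{equation}
By the chain rule, the sum in~\eqref{eq:pyth} is then at most $2I(\vX;\Pi)+2I(\vY;\Pi)$. This is at most $2I(\vX,\vY;\Pi)$ because $\vX$ and $\vY$ are independent, and Theorem~\ref{thm:key} follows.

To check~\eqref{eq:scalar}, put $\alpha_i=\E[\xi_i^2|\Pi]$ and $\beta_i=\E[\eta_i^2|\Pi]$. By conditional independence, $\E T_i^2=\E[\alpha_i\beta_i]$.

\subsection{Binary case}
Here $\alpha_i,\beta_i\le1$, so $1-\alpha_i\beta_i\le(1-\alpha_i)+(1-\beta_i)$. By Pinsker's inequality,
\begin{equation*}
\E[1-\alpha_i]=\E\big(\E[X_i|\Pi,X_{<i}]\big)^2\le2\ln2-2H(X_i|\Pi,X_{<i})=2I(X_i;\Pi|X_{<i}).
\end{equation*}
The same argument applies to $\beta_i$, which gives~\eqref{eq:scalar}.

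\subsection{Gaussian case}
Here we use $1-\alpha_i\beta_i\le-\ln\alpha_i-\ln\beta_i$. The expectation $\E\ln\alpha_i$ is well defined since $\E\alpha_i\le1$. The maximum entropy bound gives
\begin{equation*}
h(X_i|\Pi,X_{<i})=h(\xi_i|\Pi,X_{<i})\le h(\xi_i|\Pi)\le\tfrac12\E\ln(2\pi e\alpha_i).
\end{equation*}
Since $h(X_i|X_{<i})=\frac12\ln(2\pi e)$, this says $-\E\ln\alpha_i\le2I(X_i;\Pi|X_{<i})$. The same argument applies to $\beta_i$, which gives~\eqref{eq:scalar}. \qed

\medskip
Theorems~\ref{thm:ub} and~\ref{thm:lb} are now proved in full.

\section{Proof of the exact local risk (Theorem~\ref{thm:sharp})}\label{sec:sharp}

With more calculation, one can drop the shift and project at the true correlation.

\begin{proposition}\label{prop:sharp}
In either model, let $|\rho|<1$ and $H_\rho(\Pi|W_0)<\infty$. Every bounded $F=F(W_0,\Pi,\vY)$ satisfies
\begin{equation}\label{eq:sharp}
(1-\rho^2)\,|\E_\rho[F\ell_\rho]|\le\sqrt{2H_\rho(\Pi|W_0)\,\E_\rho F^2}.
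\end{equation}
\end{proposition}

Taking $F=\hat\rho-\rho$ gives Corollary~\ref{cor:slope} with $1-\rho^2$ in place of $1-|\rho|$. Hence~\eqref{eq:finite} holds with $1-(|\rho|+\delta)^2$ in place of $1-|\rho|-\delta$. Together with Theorem~\ref{thm:ub}, this proves Theorem~\ref{thm:sharp}.

By conditioning and Cauchy--Schwarz, as in Section~\ref{sec:shift}, it suffices to prove the proposition without a public coin.

\subsection{Binary case}
The following inequality for two bits takes the place of~\eqref{eq:scalar}.

\begin{lemma}\label{lem:two}
Let $|\rho|<1$, $u,v\in[-1,1]$ and $w=\rho uv$. On $\{\pm1\}^2$ define
\begin{equation}\label{eq:tilt}
q(x,y)=\frac{1+\rho xy}4,\qquad p(x,y)=q(x,y)\,\frac{(1+ux)(1+vy)}{1+w}.
\end{equation}
Put
\begin{equation*}
\psi=\frac{(1-\rho^2)(1-u^2)(1-v^2)}{1-w^2},\quad
D_1=\E_p\ln\frac{p(x|y)}{q(x|y)},\quad D_2=\E_p\ln\frac{p(y|x)}{q(y|x)}.
\end{equation*}
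Then $1-\rho^2-\psi\le2(D_1+D_2)$.
\end{lemma}

\begin{proof}
Let $c_j=\frac1{2j-1}-\frac w{2j+1}>0$ for $j\ge1$. If $z$ is a fair sign, $a,b\in[-1,1]$ and $ab=w$, the Taylor series of $(1+s)\ln(1+s)$ gives
\begin{equation*}
\E[(1+az)(1+bz)\ln(1+az)]=w+\sum_{j\ge1}\frac{c_j\,a^{2j}}{2j}.
\end{equation*}
Now $D_1=\E_p\ln(1+ux)-\E_p\ln(1+\rho uy)$. Use the series with $(a,b)=(u,\rho v)$ and $(\rho u,v)$, and treat $D_2$ symmetrically:
\begin{equation*}
2(1+w)(D_1+D_2)=\sum_{j\ge1}c_j\,\frac{1-\rho^{2j}}j\,(u^{2j}+v^{2j}).
\end{equation*}
By the AM--GM inequality, $1-\rho^{2j}\ge j|\rho|^{j-1}(1-\rho^2)$. It is therefore enough to show
\begin{equation}\label{eq:series}
\sum_{j\ge1}c_j|\rho|^{j-1}(u^{2j}+v^{2j})\ge\frac{u^2+v^2-u^2v^2-w^2}{1-w}.
\end{equation}
If $w\le0$, the first term is at least $u^2+v^2$, which suffices. If $w>0$, put $\tau=|uv|$ and $d=(|u|-|v|)^2$, so that $w=|\rho|\tau$. By AM--GM again,
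\begin{equation*}
u^{2j}+v^{2j}=2\tau^j+(|u|^j-|v|^j)^2\ge\tau^{j-1}(2\tau+j^2d).
\end{equation*}
Collecting powers of $w$ gives $\sum_jc_jw^{j-1}=1$ and $\sum_jj^2c_jw^{j-1}=1/(1-w)$. So the left side of~\eqref{eq:series} is at least
\begin{equation*}
2\tau+\frac d{1-w}=\frac{u^2+v^2-2\tau w}{1-w},
\end{equation*}
and $2\tau w\le\tau^2+w^2$ finishes the proof.
\end{proof}

We now work under correlation $\rho$, where $(1-\rho^2)\ell_\rho=S-n\rho$. Let $G_i=(\Pi,X_{<i},Y_{>i})$. By~\eqref{eq:rect}, the law of $(X_{\ge i},Y_{\le i})$ given $G_i$ has the form
\begin{equation}\label{eq:fact}
A(x_{\ge i})\,B(y_{\le i})\,q(x_i,y_i).
\end{equation}
So the law $p_i$ of $(X_i,Y_i)$ given $G_i$ has the form~\eqref{eq:tilt}, with $u,v$ depending on $G_i$. Let $\psi_i$ be the corresponding value of $\psi$. If $p_i$ vanishes somewhere, then $\psi_i=0$, and we set $T_i=0$. Otherwise, summing the reciprocals in~\eqref{eq:tilt} gives $\sum_{x,y}1/p_i(x,y)=16/\psi_i$, and we set
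\begin{equation*}
T_i=\frac{\psi_i\,X_iY_i}{4\,p_i(X_i,Y_i)}.
\end{equation*}
By~\eqref{eq:fact}, the law of $X_i$ given $(\Pi,X_{<i},\vY)$ is $p_i(\cdot|Y_i)$, under which $T_i$ has mean zero. The symmetric statement holds for $Y_i$. Thus~\eqref{eq:orth} holds again. Also $\E[T_iX_iY_i|G_i]=\psi_i=\E[T_i^2|G_i]$, so $T_i$ is orthogonal to $X_iY_i-\rho-T_i$. The argument for~\eqref{eq:pyth}, followed by Lemma~\ref{lem:two}, gives
\begin{align*}
(\E[F(S-n\rho)])^2&\le\E F^2\sum_i\E[1-\rho^2-\psi_i]\\
&\le2\,\E F^2\sum_i\big[I(X_i;G_i|Y_i)+I(Y_i;G_i|X_i)\big].
\end{align*}
Since the pairs are independent, $I(X_i;G_i|Y_i)\le I(X_i;\Pi|X_{<i},\vY)$, and symmetrically for $Y_i$. So the last sum is at most
\begin{equation*}
I(\vX;\Pi|\vY)+I(\vY;\Pi|\vX)=\sum_r\big[I(\vX;W_r|\vY,W_{<r})+I(\vY;W_r|\vX,W_{<r})\big].
\end{equation*}
In each bracket one term vanishes, and the other is at most $H(W_r|W_{<r})$. The total is at most $H(\Pi)$, which proves~\eqref{eq:sharp}.

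\subsection{Gaussian case}
As in~\cite{HLPS}, we simulate Gaussian samples by smoothed sums of signs. Suppose first that the protocol has finitely many transcripts. Then $f(\theta)=\E_\theta F$ and $\varphi(\theta)=(2H_\theta(\Pi)\,\E_\theta F^2)^{1/2}$ are bounded and continuous on $(-1,1)$.

Fix $\lambda\in(0,1)$. From binary inputs with correlation $\theta$, form $n$ normalized block sums $(U_j,V_j)$ of length $m$, as in Section~\ref{sec:ub}. Run the protocol on the pairs
\begin{equation*}
\big(\sqrt\lambda\,U_j+\sqrt{1-\lambda}\,Z_j,\ \ \sqrt\lambda\,V_j+\sqrt{1-\lambda}\,Z_j'\big),
\end{equation*}
where $Z_j,Z_j'$ are independent public standard normals. The density of such a pair at any point is the expectation of a bounded continuous function of $(U_j,V_j)$. By the central limit theorem it tends, as $m\to\infty$, to the Gaussian density with correlation $\lambda\theta$. By Scheff\'e's lemma the laws converge in total variation. Hence the first two moments of $F$ converge, and so does $H(\Pi)$.

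Integrate the binary case of~\eqref{eq:sharp} over $[a,b]\subset(-1,1)$, using~\eqref{eq:score} and bounding the conditional entropy by $H(\Pi)$. As $m\to\infty$, bounded convergence gives
\begin{equation*}
|f(\lambda b)-f(\lambda a)|\le\int_a^b\frac{\varphi(\lambda\theta)}{1-\theta^2}\,d\theta .
\end{equation*}
Let $\lambda\uparrow1$. Then take $a=\rho$, divide by $b-a$, and let $b\downarrow\rho$. This is~\eqref{eq:sharp}.

For a general protocol, $\Pi$ is discrete under $\PP_\rho$, so we may label the messages by positive integers. Let $\Pi_r$ be the transcript cut off after $r$ rounds, with any message outside $\{1,\dots,r\}$ replaced by a symbol that ends the protocol. It takes finitely many values and is a function of $\Pi$, so $H_\rho(\Pi_r)\le H_\rho(\Pi)$. The $\Pi_r$ refine one another and together determine $\Pi$ almost surely. By martingale convergence, $F_r=\E_\rho[F|\Pi_r,\vY]$ tends to $F$ in $L^2$. Apply~\eqref{eq:sharp} to $\Pi_r$ and $F_r$, and let $r\to\infty$. \qed

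\end{document}
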